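\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\board}[4]{\begin{array}{|c|c|c|c|}\hline
  #1\\\hline #2\\\hline #3\\\hline #4\\\hline\end{array}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\par\medskip}

\title{Forcing the last merges in the 2048 game:\\ a partial result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slizkov used two large computations to conclude that 2048 can be won with
probability at least 0.99969 and that the 256 tile can be guaranteed. We do
not obtain a simpler proof of this theorem, and we replace neither
computation. We treat only its hand-proved step, which asserts that a certain
five-tile configuration is winning. We show that the strategy printed for this
step can lose. We then prove the step by a short counting argument, provided
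that the other tiles of the top two rows are at most 64 and that one specified
pattern of empty cells does not occur. That pattern remains open.
\end{abstract}

\section{Introduction}

In Gabriele Cirulli's game 2048, a player swipes the tiles of a $4\times4$
field in one of four directions. Equal tiles merge in pairs, and the aim is to
build the tile 2048. Variants on large fields are computationally hard
\cite{langerman, mehta}, and search heuristics are studied in \cite{rodgers}.
Kaneko and Yamashita \cite{kaneko} computed the optimal expected score on the
$4\times3$ field. Akitaya et al.\ \cite{akitaya} decide whether two given
tiles can be brought together when no tiles merge or appear.

A swipe is legal only if it changes the field. After it, a new tile is put in
a uniformly random empty cell; it is a 2 with probability 0.9 and a 4
otherwise.

The main theorem of Slizkov \cite{slizkov} has two parts: some strategy
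reaches 2048 with probability at least 0.99969, and some strategy always
reaches 256. The second part rests on a search of about $5.6\cdot10^{14}$
positions. The first rests on a search of about $10^{13}$ positions, which
stops at a configuration of five large tiles, and on a lemma saying that this
configuration is winning.

Our aim was a simpler proof of the whole theorem, and \emph{we fall short of
it}. Neither part is proved here, and we give no unconditional bound for play
from the initial position. We prove the following, all by hand.
\begin{itemize}
\item Two counting inequalities suffice to force a merge of two tiles of half
the goal value in adjacent rows (Corollary~\ref{cor:pair}).
\item The five-tile configuration is winning if the other tiles of the top two
rows are at most 64, except possibly when the first row has no other tile and
the second row has one (Lemma~\ref{lem:finish}).
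\item The strategy given for this configuration in \cite{slizkov} can lose
(Appendix~\ref{app:example}). This is a gap in the proof of the probability
bound. It does not refute the lemma or the bound, and it does not affect the
result on 256.
\item A strategy that reaches the configuration with probability $\pi$ within
the tile limits of \cite{slizkov} yields one that wins with probability at
least $2\pi/3$ (Proposition~\ref{prop:prob}).
\end{itemize}
Two ideas come from \cite[Appendix B]{slizkov}: swiping left and right until
two tiles line up, and using the growing sum of the tiles to show that this
ends. What we add is an invariant that tells when the method works, taking
merges of the smaller tiles into account.

\section{Guaranteed reachability}

Fix a goal tile $T$, and stop the game when it appears. Until then the sum of
the tiles is at most $8T$ and grows in every round, so every play is finite.
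In a \emph{position} it is always the player's turn. A position is
\emph{winning} if the player can reach $T$ however the new tiles are chosen.
The cell $(i,j)$ lies in row $i$ from the top and column $j$ from the left.

Two tiles of a row are \emph{neighbours} if no tile lies between them. A tile
$X$ is \emph{stable} if it has no equal neighbour, so that no horizontal swipe
merges it. Each side of a stable tile holds at most three tiles. A horizontal
swipe, in either direction, reduces their number by one if two of them are
equal neighbours, and otherwise leaves it unchanged. Let $p(X)$ and $q(X)$ be
the numbers of tiles that would remain on the left and on the right of $X$.
Then a left swipe puts $X$ in column $p(X)+1$, and a right swipe puts it in
column $4-q(X)$.

\begin{lemma}\label{lem:align}
Let $A$ and $B$ be stable tiles in different rows, with
\begin{equation}\label{eq:dom}
p(A)\ge p(B)\qquad\text{and}\qquad q(A)\ge q(B).
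\end{equation}
Using only horizontal swipes, the player can force one of three outcomes: $T$
appears, $A$ and $B$ stand in the same column, or one of them ceases to be
stable. After the first swipe, every merge made in their two rows produces a 4
or an 8.
\end{lemma}

\noindent\textit{Proof.}
If $p(A)=p(B)$, swipe left. This puts both tiles in the same column, and if
the swipe is illegal they are there already. The case $q(A)=q(B)$ is
symmetric.

Suppose both inequalities are strict. Then $A$ has tiles on both sides, hence
at most two on each side, and
\[
p(B)+q(B)\le p(A)+q(A)-2\le1 .
\]
The two destinations of $B$ therefore differ, so some horizontal swipe is
legal. Make it. Each of the four sides now holds either at most one tile or
two different tiles. The new tile joins at most one side and raises its count,
$p$ or $q$, by 0 or 1. Thus, if $A$ and $B$ are still stable, then
\eqref{eq:dom} still holds, and any merge available in their rows involves the
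new tile. Repeat. Since the play is finite, one of the three outcomes occurs.
\done

\begin{corollary}\label{cor:pair}
A position is winning if it has two stable tiles of value $T/2$ that lie in
adjacent rows and satisfy \eqref{eq:dom}.
\end{corollary}

\noindent\textit{Proof.}
Apply Lemma~\ref{lem:align}. If the tiles reach the same column, a vertical
swipe produces $T$. If one of them ceases to be stable, a horizontal swipe
does.
\done

For example, two 128s in adjacent rows guarantee 256 whenever one of them is
alone in its row.

\section{Lower bounds on probabilities}

Now let $T=2048$. The search in \cite{slizkov} allows only positions within
the limits on the left of Figure~\ref{fig:conf}, and counts the configuration
on the right as a win. We have read the five tiles off from these limits and
from the proof in \cite[Appendix B]{slizkov}.

\begin{figure}[h]
\[
\board{1024&512&64&16}{256&256&128&16}{16&16&32&16}{16&16&16&16}
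\qquad\qquad
\board{1024&512&a&b}{256&128&128&c}
      {\ast&\ast&\ast&\ast}{\ast&\ast&\ast&\ast}
\]
\caption{The tile limits and the five-tile configuration. The cells marked
$a$, $b$, $c$ or $\ast$ may be empty.}
\label{fig:conf}
\end{figure}

Call a position with this configuration \emph{exceptional} if $a$ and $b$ are
both empty and $c$ is occupied.

\begin{lemma}\label{lem:finish}
A position with the five-tile configuration is winning if it is not
exceptional and any tiles at $a$, $b$, $c$ are at most 64. The two lower rows
may be arbitrary.
\end{lemma}

The proof is in Appendix~\ref{app:proof}. Within the limits the bound 64 holds
automatically. The limits also restrict how an exceptional position can arise.

\begin{proposition}\label{prop:prob}
Suppose that, from the start of the game, some strategy has probability at
least $\pi$ of reaching the five-tile configuration without leaving the limits
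of Figure~\ref{fig:conf}. Then some strategy reaches 2048 with probability at
least $2\pi/3$.
\end{proposition}

\noindent\textit{Proof.}
Consider the swipe that first creates the configuration. Suppose it is
horizontal. The three large tiles of row 2 come from tiles of value at least
64, and only three cells of that row admit such tiles. The two large tiles of
row 1 come from tiles of value at least 256, and only two cells of that row
admit these. So all five tiles were already in place, a contradiction.

The swipe is therefore vertical. The same count shows that the four large
tiles of columns 1 and 2 were already in place, so the 128 at $(2,3)$ is new.
No other cell of column 3 admits a 128, so it was formed from two 64s, which
must have been at $(1,3)$ and $(2,3)$. It ended in row 2, so the swipe was
downward. Hence $(1,3)$ is now empty and every column is packed against the
bottom.

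If $(2,4)$ is occupied, all empty cells lie in row 1. The new tile lands
there, and the position is not exceptional. If $(2,4)$ is empty, so are
$(1,3)$ and $(1,4)$. The position then becomes exceptional only if the new
tile lands on $(2,4)$, which has probability at most $1/3$. Whenever the
position is not exceptional, the player finishes by Lemma~\ref{lem:finish}.
\done

If one accepts the value $\pi=0.99969486$ reported in \cite{slizkov}, which we
have not recomputed, this gives a winning probability above 0.666 without
using the lemma of that paper.

\section{Future work}

There are two natural ways to restore the constant 0.99969. One is to prove
that the exceptional positions arising above are winning; we do not know
whether they are. The other is to repeat the search, counting as wins only the
positions covered by Lemma~\ref{lem:finish}, and to check that its value stays
above 0.99969. We have not run this search. We know no proof of either part of
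the theorem that avoids a large computation.

\appendix

\section{A play on which the earlier strategy loses}\label{app:example}

The strategy of \cite[Appendix B]{slizkov} opens with a left swipe. If the top
two rows then contain further tiles, it swipes up for as long as this is
legal. If the first row is then full, it alternates right and left swipes
until the two 512s can be merged. The following play starts within the limits
and obeys these instructions. New tiles are in bold.

{\small
\[
\board{1024&512&2&2}{256&128&128&8}{2&4&2&16}{4&2&4&8}
\xrightarrow{\text{left}}
\board{1024&512&4&}{256&256&8&\mathbf{4}}{2&4&2&16}{4&2&4&8}
\]
\[
\xrightarrow{\text{up}}
\board{1024&512&4&4}{256&256&8&16}{2&4&2&8}{4&2&4&\mathbf{2}}
\xrightarrow{\text{right}}
\board{\mathbf{2}&1024&512&8}{&512&8&16}{2&4&2&8}{4&2&4&2}
\]
\[
\xrightarrow{\text{left}}
\board{2&1024&512&8}{512&8&16&\mathbf{2}}{2&4&2&8}{4&2&4&2}
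\]
}

\noindent No swipe is legal in the last position. The strategy fails because
the full first row of the third position has two equal neighbours, so it does
not stay fixed. The initial position is nevertheless winning, by
Lemma~\ref{lem:finish}.

\section{Proof of Lemma~\ref{lem:finish}}\label{app:proof}

Let $A$ be the 512 in row 1. It suffices to bring a second 512 directly under
$A$ by horizontal swipes. These swipes keep $A$ and the 1024 in adjacent
cells. An up swipe then leaves two adjacent 1024s in row 1, unless it already
produces 2048, and one more swipe merges them.

Put $q=q(A)$, and let $q'$ be 1 if $c$ is occupied and 0 otherwise. Since the
position is not exceptional, $q\ge q'$. Swipe right. Row 1 now ends with the
1024, then $A$, then $q$ tiles of value at most 128, which are different if
$q=2$. Row 2 ends with two 256s followed by $q'$ tiles of value at most 64.
The new tile can enter these rows only to the left of all these tiles. The
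next horizontal swipe is legal in either direction, and merges the 256s into a
tile $B$ of value 512.

If $q=q'$, swipe right. Both $A$ and $B$ end in column $4-q$.

If $q>q'$ and the new tile is in row 2, swipe left. Both end in column 2.

If $q>q'$ and the new tile is elsewhere, swipe right. Just after this swipe,
\[
p(A)\ge1>0=p(B)\qquad\text{and}\qquad q(A)=q>q'=q(B).
\]
The next tile raises at most one of these counts, by at most one, so
\eqref{eq:dom} holds and Lemma~\ref{lem:align} applies. Apart from $A$, $B$
and the 1024, the tiles of the top two rows are at most 128. They are at most
256 after the first swipe of Lemma~\ref{lem:align}, and later merges produce
only 4s and 8s. So $A$ and $B$ remain stable, and either 2048 appears or $B$
arrives under $A$.
\done

\end{document}
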